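# Short proofs of the high-temperature expansion and of the denoising formulas for extensive-rank matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maillard, Krzakala, Mézard and Zdeborová obtained two main results on extensive-rank matrix inference. The first is the Plefka-Georges-Yedidia expansion of the free entropy of matrix factorization, up to the first term missed by earlier mean-field theories. The second gives the optimal estimator, its error and the free entropy for the denoising of a rotationally invariant matrix. We give short and complete proofs of both. For the expansion, one cancellation rule handles the symmetric and non-symmetric models together, and leaves only triangles and rectangles. For denoising, convexity forces the eigenvalues of the posterior mean to be ordered like those of the observation. Helly's theorem and a Gaussian integration by parts then identify the estimator. No spherical integral, large deviation principle or eigenvector overlap is needed.

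## 1 Introduction

### 1.1 Motivation

Recovering two large matrices from noisy measurements of their product is the problem behind dictionary learning and sparse coding. When the rank is proportional to the size, the entries of the product have correlations that the usual mean-field equations ignore. Maillard, Krzakala, Mézard and Zdeborová [MKMZ22] exhibited these correlations in a high-temperature expansion. They tested the expansion on a denoising problem, which they solved with matrix integrals.

Both answers are much simpler than their derivations. The fourth order of the expansion is what remains after several pages of terms cancel. The denoising formulas involve only the spectrum of the data, yet they are reached through a hydrodynamical variational problem. Our aim is to prove both directly.

### 1.2 Setting of the problem

Let $n,m,p\to\infty$ with $m/n\to\alpha>0$ and $p/n\to\psi>0$. The factors have i.i.d. entries, whose priors have finite moments. The channel $P_{\rm out}$ is arbitrary.

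**Model $\mathbf{XX}^\intercal$.** For $\mathbf X\in\mathbb R^{m\times n}$ one observes $Y_{\mu\nu}\sim P_{\rm out}(\cdot\mid n^{-1/2}\sum_iX_{\mu i}X_{\nu i})$ for $\mu<\nu$. We set $N=nm$.

**Model $\mathbf{FX}$.** For $\mathbf F\in\mathbb R^{m\times n}$ and $\mathbf X\in\mathbb R^{n\times p}$ one observes $Y_{\mu l}\sim P_{\rm out}(\cdot\mid n^{-1/2}\sum_iF_{\mu i}X_{il})$. We set $N=n(m+p)$.

**Sites and interactions –** As in [MKMZ22], write each likelihood as a Fourier integral, $P_{\rm out}(Y|z)=\int P_{H,Y}(dH)\,e^{-\mathrm iHz}$. We call *sites* the entries $u_s$ of $-\mathrm i\mathbf H$ and of the factors, and we write $P_s$ for their weights. The partition function becomes $\int\prod_sP_s(du_s)\,e^V$, with

$$V=\frac1{\sqrt n}\sum_a\prod_{s\in a}u_s .$$

The sum runs over the $O(n^3)$ *interactions*. These are the triples $a=\{H_{\mu\nu},X_{\mu i},X_{\nu i}\}$ in the first model and $a=\{H_{\mu l},F_{\mu i},X_{il}\}$ in the second.

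**The free entropy at fixed order parameters –** We prescribe a mean $\bar u_s$ and a variance $\sigma_s$ at each site. With the appropriate indices, they are denoted $(g,-r)$ at the $H$ sites and $(m,v)$ at the factor sites. Put $x_s=u_s-\bar u_s$, and let $\mathcal L$ be the linear span of all the functions $x_s$ and $x_s^2-\sigma_s$. A choice of Lagrange multipliers is an element of $\mathcal L$, so the free entropy of [MKMZ22] at coupling $\eta$ is

$$N\Phi(\eta)=\operatorname*{extr}_{\theta\in\mathcal L}\ \ln\int\prod_sP_s(du_s)\,e^{\theta+\eta V}.\tag{1}$$

Let $\theta_0$ be the extremizer at $\eta=0$, and let $\langle\cdot\rangle$ be the normalized average with weight $e^{\theta_0}\prod_sP_s$. It factorizes over sites, with $\langle x_s\rangle=0$ and $\langle x_s^2\rangle=\sigma_s$. At an $H$ site with multipliers $(\omega,b)$ it is given by

$$\langle u^k\rangle=\frac{\partial_\omega^k\mathcal Z}{\mathcal Z},\qquad \mathcal Z=\int\mathcal N(z;\omega,b)\,P_{\rm out}(Y|z)\,dz .$$

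This functional need not be positive, and we never use positivity.

The Plefka-Georges-Yedidia (PGY) expansion is the formal power series of (1) in $\eta$. Its definition presupposes that the multipliers can be solved for order by order, that is, that the form $\langle\theta\theta'\rangle$ is non-degenerate on $\mathcal L$. We keep this convention. Non-degeneracy is automatic at factor sites, where functions are taken on the support of the prior, and at the $H$ sites of a Gaussian channel.

### 1.3 The denoising problem

Let $\mathbf S$ be a random real symmetric $m\times m$ matrix, whose law $P_S$ is invariant under orthogonal conjugation. One observes

$$\mathbf Y=\mathbf S+\sqrt\Delta\,\mathbf Z ,$$

where $\mathbf Z$ is an independent GOE matrix with $\mathbb EZ_{\mu\nu}^2=(1+\delta_{\mu\nu})/m$. This $\mathbf Y$ is the matrix $\mathbf Y/\sqrt m$ of [MKMZ22]. We write $\operatorname{tr}=m^{-1}\operatorname{Tr}$ and $\|\mathbf M\|^2=\operatorname{tr}\mathbf M^2$.

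We study the posterior mean $\hat{\mathbf S}=\mathbb E[\mathbf S|\mathbf Y]$, its error $\mathrm{MMSE}_m(\Delta)=\mathbb E\|\mathbf S-\hat{\mathbf S}\|^2$, and the free entropy

$$f_m(\mathbf Y)=\frac1{m^2}\ln\int P_S(d\mathbf S')\,e^{-\frac{m^2}{4\Delta}\|\mathbf Y-\mathbf S'\|^2}-\frac14\ln(2\pi\Delta).$$

The main example is the Wishart matrix $\mathbf S=\mathbf{XX}^\intercal/\sqrt{nm}$ with standard Gaussian $\mathbf X$. Its free entropy in the normalization of [MKMZ22] is $(m/n)f_m+o(1)$.

### 1.4 Related works

**High-temperature expansions –** The method is due to Plefka [Ple82] and to Georges and Yedidia [GY91]. It was developed for rotationally invariant couplings in [MFC+19]. For pairwise couplings, Kühn [Küh25] showed with Feynman diagrams that fixing the variances cancels the cactus diagrams at all orders. The cancellation in Section 2.3 is of this kind.

The derivation for matrix factorization in [MKMZ22] starts from the formulas of [GY91] and expands every product. At order four it leaves the terms containing higher cumulants to the reader. Our polynomial $W$ below is, up to sign, the Georges-Yedidia operator used there. The simplification is that we never split it into monomials, and that the Lagrange multipliers enter only through one projection. The resulting identities are exact at finite $n$ and include all cumulants.

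**Denoising –** The spectral estimator was found by Bun, Allez, Bouchaud and Potters [BABP16]. That the posterior mean shares the eigenvectors of the data is noted in [BBP17]. Building on [Sch18], the authors of [MKMZ22] derive the free entropy from the asymptotics of the HCIZ spherical integral [Mat94, GZ02]. They obtain the estimator by formally differentiating the limit with respect to one eigenvalue.

Pourkamali, Barbier and Macris [PBM24] rigorously express the mutual information as an HCIZ limit. Combined with the value of that limit [MM26, eq. (13)], this yields the free entropy, but it rests on the large deviation theory of Dyson Brownian motion [GZ02]. They also obtain the closed formulas by integrating the error over the noise level, assuming that the spectral estimator is optimal. We prove that assumption, and then borrow this integration step.

Semerjian [Sem24] avoids spherical integrals. He obtains optimality among polynomial estimators, with the degree sent to infinity after the dimension.

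Our ingredients are classical. Gradients of symmetric convex functions preserve order (see [Lew96] for spectral functions). Lemma 3 is a finite-dimensional form of Voiculescu's conjugate variable relation [Voi98]. Jekel [Jek19] proved convergence of classical scores to conjugate variables for convex potentials. What is new, to our knowledge, is the use of order preservation to identify the posterior mean, with no regularity assumption on the prior.

### 1.5 Organization of the paper and main results

- Section 2 proves the two expansions of [MKMZ22]: to order three for Model $\mathbf{XX}^\intercal$ (Result 1) and to order four for Model $\mathbf{FX}$ (Result 2). It uses no outside theorem. As in [MKMZ22], the statements concern coefficients, and nothing is claimed about convergence of the series.
- Section 3 proves the formulas for the optimal denoiser, its error and the free entropy (Result 3), for general rotationally invariant priors. This covers Wishart matrices for all $\alpha$ at once. The two auxiliary results of [MKMZ22] on Matytsin's equations are not needed.

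The two sections are independent. Appendix A proves a classical identity for the logarithmic energy, and Appendix B matches our constants with those of [MKMZ22].

## 2 Proof of the Plefka-Georges-Yedidia expansion

The identities of this section hold at every $n$. The following hypotheses serve only to discard terms in the limit.

- **H.0** The first four moments of each site under $\langle\cdot\rangle$ are $O(1)$.
- **H.1** Given $(\mathbf r,\mathbf v^F,\mathbf v^X)$, the entries of $\mathbf m^F$ are independent and centered, and so are those of $\mathbf m^X$.

H.0 is the scaling used throughout [MKMZ22]. H.1 is a precise form of their assumption of uncorrelated means, and is used only in the last step of Result 2. We assume nothing about the correlations of $\mathbf g$.

### 2.1 A cancellation rule

Substitute $u_s=\bar u_s+x_s$ in $V$. This gives $V=\langle V\rangle+\ell+W$, where $\ell\in\mathcal L$ is linear in the $x_s$ and $W=n^{-1/2}\sum_aW_a$. For $a=\{1,2,3\}$,

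$$W_a=x_1x_2x_3+\bar u_1x_2x_3+\bar u_2x_1x_3+\bar u_3x_1x_2 .$$

Everything follows from two facts.

- **(A)** Two distinct interactions share at most one site.
- **(B)** If a polynomial $P$ depends on at most one site of $a$, then $\langle W_aP\rangle=0$.

Fact (A) holds because two sites of an interaction determine all its indices. Fact (B) holds because each monomial of $W_a$ then contains a centered factor that does not occur in $P$. Together they give:

> **Rule.** If $a$ occurs exactly once in a non-zero average $\langle W_aW_b\cdots\rangle$, then $a$ meets two different interactions of the product, at two different sites.

In particular $\langle W_aW_b\rangle=0$ for $a\ne b$.

**Lemma 1 (Removing the multipliers).** *Let $q\in\mathcal L$ be the projection of $W^2$, defined by $\langle\varphi q\rangle=\langle\varphi W^2\rangle$ for all $\varphi\in\mathcal L$. With $\kappa_4$ the fourth cumulant,*

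$$N[\Phi(\eta)-\Phi(0)]=\eta\langle V\rangle+\frac{\eta^2}2\langle W^2\rangle+\frac{\eta^3}6\langle W^3\rangle+\frac{\eta^4}{24}\big[\kappa_4(W)-3\langle q^2\rangle\big]+O(\eta^5).$$

*Proof.* Replace $\theta$ by $\theta_0-\eta\ell+\theta$ in (1). The left side becomes

$$\eta\langle V\rangle+\operatorname*{extr}_{\theta\in\mathcal L}\ln\langle e^{\theta+\eta W}\rangle .$$

Stationarity means $\langle\varphi\,e^{\theta+\eta W}\rangle=0$ for all $\varphi\in\mathcal L$. By (B), $W$ is orthogonal to the constants and to $\mathcal L$. The first two orders of this equation therefore give $\theta=-\eta^2q/2+O(\eta^3)$.

Now expand $\ln\langle e^{\theta+\eta W}\rangle$ in cumulants. Up to order four, the terms containing $\theta$ are

$$\tfrac12\langle\theta^2\rangle+\tfrac12\eta^2\langle\theta W^2\rangle=-\tfrac18\eta^4\langle q^2\rangle+O(\eta^5).\qquad\square$$

### 2.2 The symmetric setting: triangles

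**Result 1 (Three orders for Model $\mathbf{XX}^\intercal$).** *One has*

$$\begin{aligned}N[\Phi(\eta)-\Phi(0)]={}&\frac\eta{\sqrt n}\sum_{i,\,\mu<\nu}g_{\mu\nu}m_{\mu i}m_{\nu i}\\&+\frac{\eta^2}{2n}\sum_{i,\,\mu<\nu}\big[(g_{\mu\nu}^2-r_{\mu\nu})v_{\mu i}v_{\nu i}-r_{\mu\nu}(v_{\mu i}m_{\nu i}^2+m_{\mu i}^2v_{\nu i})\big]\\&+\frac{\eta^3}{6n^{3/2}}\sum_i\sum_{\substack{\mu_1,\mu_2,\mu_3\\\text{distinct}}}g_{\mu_1\mu_2}g_{\mu_2\mu_3}g_{\mu_3\mu_1}v_{\mu_1i}v_{\mu_2i}v_{\mu_3i}+\eta^3\varepsilon_3+O(\eta^4),\end{aligned}$$

*where $\varepsilon_3=\frac16n^{-3/2}\sum_a\langle W_a^3\rangle$. Under H.0, $\varepsilon_3=O(n^{3/2})=o(N)$.*

*Proof.* We treat both models. Order one is $\langle V\rangle=n^{-1/2}\sum_a\prod_{s\in a}\bar u_s$. At order two, $\langle W^2\rangle=n^{-1}\sum_a\langle W_a^2\rangle$, with

$$\langle W_a^2\rangle=\sigma_1\sigma_2\sigma_3+\bar u_1^2\sigma_2\sigma_3+\bar u_2^2\sigma_1\sigma_3+\bar u_3^2\sigma_1\sigma_2 .$$

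At order three, consider $\langle W_aW_bW_c\rangle$. The $O(n^3)$ terms with $a=b=c$ give $\varepsilon_3$. By the Rule, any other non-zero term is a *triangle*: three distinct interactions that meet pairwise at three different sites.

Any two of these shared sites lie in a common interaction, so at most one is an $H$ site. The other two force $a,b,c$ to have the same index $i$. Distinct interactions with the same $i$ cannot share an $H$ site, so all three shared sites are factor sites.

In Model $\mathbf{FX}$ this is impossible, because two of them would belong to the same matrix and to the same interaction. Hence **Model $\mathbf{FX}$ has no triangles**.

In Model $\mathbf{XX}^\intercal$ the shared sites are $X_{\mu_1i},X_{\mu_2i},X_{\mu_3i}$. Averaging each $W_a$ over its unshared $H$ site leaves $g_{\mu\nu}x_{\mu i}x_{\nu i}$. The triangle thus has weight $g_{\mu_1\mu_2}g_{\mu_2\mu_3}g_{\mu_3\mu_1}v_{\mu_1i}v_{\mu_2i}v_{\mu_3i}$. Its six orderings match those of $(\mu_1,\mu_2,\mu_3)$. $\square$

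**Remark –** For denoising, [MKMZ22] also use the variant in which the factors are left unconstrained, with a centered prior of unit variance. Then $\mathcal L$ involves only the $H$ sites and $\ell=0$. The same proof gives Result 1 with $m_{\mu i}=0$ and $v_{\mu i}=1$.

### 2.3 The non-symmetric setting: rectangles

**Result 2 (Four orders for Model $\mathbf{FX}$).** *One has*

$$\begin{aligned}N[\Phi(\eta)-\Phi(0)]={}&\frac\eta{\sqrt n}\sum_{\mu,i,l}g_{\mu l}m^F_{\mu i}m^X_{il}\\&+\frac{\eta^2}{2n}\sum_{\mu,i,l}\big[(g_{\mu l}^2-r_{\mu l})v^F_{\mu i}v^X_{il}-r_{\mu l}\big(v^F_{\mu i}(m^X_{il})^2+(m^F_{\mu i})^2v^X_{il}\big)\big]\\&+\frac{\eta^4}{4n^2}\sum_i\sum_{\mu\ne\mu'}\sum_{l\ne l'}g_{\mu l}g_{\mu'l}g_{\mu'l'}g_{\mu l'}\,v^F_{\mu i}v^F_{\mu'i}v^X_{il}v^X_{il'}\\&+\eta^3\varepsilon_3+\eta^4(\varepsilon_4+C_F+C_X)+O(\eta^5),\end{aligned}$$

*with $\varepsilon_4,C_F,C_X$ given in (3) and (4) below. Under H.0, $\varepsilon_3=O(n^{3/2})$ and $\varepsilon_4=O(n)$. If H.1 also holds, then $C_F$ and $C_X$ are $O(n)$ in $L^2$. All four terms are then $o(N)$.*

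*Proof.* Orders one to three were computed above. We evaluate $\kappa_4(W)-3\langle q^2\rangle$.

**The projection –** For $s\in a$, let $q_{a,s}$ be the average of $W_a^2-\langle W_a^2\rangle$ over the other two sites of $a$. It is a centered polynomial of degree at most two in $x_s$, so it lies in $\mathcal L$.

Let $\varphi$ be a centered function of one site $s$. For $a\ne b$ we have $\langle\varphi W_aW_b\rangle=0$, since otherwise (A) and (B) would require both $s\in a\setminus b$ and $s\in b\setminus a$. Moreover $\langle\varphi W_a^2\rangle$ equals $\langle\varphi q_{a,s}\rangle$ if $s\in a$, and vanishes otherwise. Therefore

$$q=\frac1n\sum_a\sum_{s\in a}q_{a,s},\qquad 3\langle q^2\rangle=\frac3{n^2}\sum_{a,b}\sum_{s\in a\cap b}\langle q_{a,s}q_{b,s}\rangle.\tag{2}$$

We now sort the terms of $\kappa_4(W)=n^{-2}\sum_{a,b,c,d}\kappa(W_a,W_b,W_c,W_d)$ into two classes.

**No interaction occurs exactly once –** For $a\ne b$, averaging over the unshared sites gives

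$$\kappa(W_a,W_a,W_b,W_b)=\langle W_a^2W_b^2\rangle-\langle W_a^2\rangle\langle W_b^2\rangle=\sum_{s\in a\cap b}\langle q_{a,s}q_{b,s}\rangle .$$

There are three such terms per ordered pair $(a,b)$. They cancel exactly the terms $a\neq b$ of (2). The terms involving a single interaction remain, and contribute

$$\varepsilon_4=\frac1{24n^2}\sum_a\Big[\kappa_4(W_a)-3\sum_{s\in a}\langle q_{a,s}^2\rangle\Big],\tag{3}$$

which is $O(n)$ under H.0.

**Some interaction occurs exactly once –** All products of pair averages vanish, so the cumulant equals $\langle W_aW_bW_cW_d\rangle$. The Rule excludes the pattern $(a,b,b,b)$. It also excludes $(a,b,c,c)$, which would form a triangle. So the four interactions are distinct.

View the interactions as the points $(\mu,i,l)$ of a box. Two points share a site when they differ in exactly one coordinate. By the Rule, $a$ has neighbors in two different directions, say $b$ and $c$. These differ in two coordinates, so they are not neighbors of each other. By the Rule again, both are neighbors of $d$. The four points are thus the corners of an axis-parallel rectangle.

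Averaging first over the unshared sites shows that a rectangle has weight $\prod_{\text{unshared}}\bar u_s\prod_{\text{shared}}\sigma_s$. Its $4!$ orderings cancel the factor $1/24$. The rectangles at constant $i$ give the third line of Result 2. Those at constant $l$ and at constant $\mu$ give

$$\begin{aligned}C_F&=\frac1{n^2}\sum_{\mu<\mu',\,i<i'}m^F_{\mu i}m^F_{\mu'i}m^F_{\mu'i'}m^F_{\mu i'}\sum_lr_{\mu l}r_{\mu'l}v^X_{il}v^X_{i'l},\\C_X&=\frac1{n^2}\sum_{i<i',\,l<l'}m^X_{il}m^X_{i'l}m^X_{i'l'}m^X_{il'}\sum_\mu r_{\mu l}r_{\mu l'}v^F_{\mu i}v^F_{\mu i'}.\end{aligned}\tag{4}$$

Under H.1, the $O(n^4)$ products of four means in each sum are conditionally orthogonal. Their coefficients are $O(1/n)$ by H.0. Hence $\mathbb EC_F^2$ and $\mathbb EC_X^2$ are $O(n^2)$. $\square$

The sums (4) are the terms that [MKMZ22] discard by their assumption of uncorrelated means. Since our identity is exact, their formula follows under any reading of that assumption that makes $C_F+C_X=o(n^2)$.

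## 3 Symmetric matrix denoising

### 3.1 Statement of the result

We make one assumption on the rotationally invariant signal. Wishart matrices satisfy it for every $\alpha>0$.

- **H.S** The empirical spectral distribution of $\mathbf S$ converges weakly in probability to a compactly supported law $\rho_0$, and $\mathbb E\|\mathbf S\|^2\to\int x^2\rho_0(dx)$.

We use three standard facts of random matrix theory. None of them involves the posterior distribution.

1. For $t>0$, the spectral distribution of $\mathbf S+\sqrt t\,\mathbf Z$ converges weakly in probability to the free convolution $\rho_t$ of $\rho_0$ with the semicircle law of variance $t$. For $\operatorname{Im}z>0$, the Stieltjes transform $G_t(z)=\int\rho_t(dx)/(x-z)$ is the unique solution with positive imaginary part of $G_t(z)=G_0(z+tG_t(z))$ [Pas72, AGZ10].
2. $G_t$ extends continuously to the real axis, and $|G_t|\le t^{-1/2}$ [Bia97].
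3. $\|\mathbf Z\|_{\rm op}\to2$ in $L^2$ [AGZ10].

On the real axis write $G_t=-h_t+\mathrm i\pi\rho_t$. The function $h_t$, denoted $v_{\mathbf Y}$ in [MKMZ22], is bounded and continuous. Set

$$\Sigma(t)=\iint\ln|x-y|\,\rho_t(dx)\rho_t(dy).$$

**Result 3 (Optimal estimator, error and free entropy).** *Under H.S, for every $\Delta>0$ and as $m\to\infty$:*

$$\mathbb E\,\big\|\hat{\mathbf S}-\big(\mathbf Y-2\Delta\,h_\Delta(\mathbf Y)\big)\big\|^2\longrightarrow0,\tag{5}$$

$$\mathrm{MMSE}_m(\Delta)\longrightarrow\Delta-2\Delta^2\,\Sigma'(\Delta)=\Delta-\frac{4\pi^2\Delta^2}3\int\rho_\Delta(x)^3dx,\tag{6}$$

$$f_m(\mathbf Y)\longrightarrow-\frac12\Sigma(\Delta)-\frac38-\frac14\ln2\pi\quad\text{in }L^1.\tag{7}$$

We prove these in the order stated, which reverses the order of [MKMZ22].

### 3.2 The Bayes-optimal estimator

Let $y_1<\dots<y_m$ be the eigenvalues of $\mathbf Y$, which are almost surely simple.

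**Lemma 2 (The posterior mean preserves order).** *The matrix $\hat{\mathbf S}$ is diagonal in the eigenbasis of $\mathbf Y$, and its corresponding eigenvalues satisfy $\xi_1\le\dots\le\xi_m$.*

*Proof.* For the inner product $\operatorname{tr}(\mathbf{MM}')$, the map $\mathbf Y\mapsto\hat{\mathbf S}(\mathbf Y)$ is the gradient of

$$A(\mathbf Y)=\frac{2\Delta}{m^2}\ln\int P_S(d\mathbf S')\exp\Big\{\frac{m^2}{2\Delta}\Big[\operatorname{tr}(\mathbf{YS}')-\frac12\|\mathbf S'\|^2\Big]\Big\}.$$

This function is convex by Hölder's inequality. It is invariant under conjugation, so $\hat{\mathbf S}(\mathbf{OYO}^\intercal)=\mathbf O\hat{\mathbf S}(\mathbf Y)\mathbf O^\intercal$.

We may therefore take $\mathbf Y$ diagonal. It is fixed by every diagonal sign matrix $\mathbf O$, so $\hat{\mathbf S}$ is diagonal too. Let $\mathbf Y'$ be obtained by exchanging $y_i$ and $y_j$. By convexity,

$$0\le\operatorname{tr}\big[(\hat{\mathbf S}(\mathbf Y)-\hat{\mathbf S}(\mathbf Y'))(\mathbf Y-\mathbf Y')\big]=\frac2m(\xi_i-\xi_j)(y_i-y_j).\qquad\square$$

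Define $\mathbf T=(\mathbf Y-\hat{\mathbf S})/\Delta=\Delta^{-1/2}\,\mathbb E[\mathbf Z|\mathbf Y]$. By Jensen's inequality and fact 3,

$$\|\mathbf T\|_{\rm op}\le B_m:=\Delta^{-1/2}\,\mathbb E\big[\|\mathbf Z\|_{\rm op}\,\big|\,\mathbf Y\big],\qquad B_m\to2\Delta^{-1/2}\ \text{ in }L^2.\tag{8}$$

**Lemma 3 (Integration by parts).** *Fix $z$ with $\operatorname{Im}z>0$ and let $\mathbf R=(\mathbf Y-z)^{-1}$. Then $\operatorname{tr}(\mathbf{TR})+(\operatorname{tr}\mathbf R)^2\to0$ in $L^2$.*

*Proof.* Let $\zeta$ be a standard Gaussian vector, and $J$ a smooth bounded vector field with bounded derivatives. Two integrations by parts give

$$\mathbb E(\zeta\cdot J-\operatorname{div}J)^2=\mathbb E|J|^2+\mathbb E\sum_{j,k}\partial_jJ_k\,\partial_kJ_j\le\mathbb E|J|^2+\mathbb E|DJ|_{\rm HS}^2 .$$

On symmetric matrices with inner product $\operatorname{Tr}(\mathbf{MM}')$, the vector $\zeta=\sqrt{m/2}\,\mathbf Z$ is standard Gaussian. Condition on $\mathbf S$, and apply the bound to the real and imaginary parts of $J=\mathbf R$.

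The derivative of $J$ is $\mathbf M\mapsto-\sqrt{2\Delta/m}\,\mathbf{RMR}$. It is diagonal in an orthonormal basis, with eigenvalues $-\sqrt{2\Delta/m}\,(y_i-z)^{-1}(y_j-z)^{-1}$ for $i\le j$. So the right side of the bound is $O(m)$, uniformly in $\mathbf S$, and

$$\operatorname{div}J=-\sqrt{\Delta/(2m)}\,\big[(\operatorname{Tr}\mathbf R)^2+\operatorname{Tr}\mathbf R^2\big].$$

Multiplying $\zeta\cdot J-\operatorname{div}J$ by $\sqrt2\,m^{-3/2}$ shows that $\operatorname{tr}(\mathbf{ZR})+\sqrt\Delta(\operatorname{tr}\mathbf R)^2=O(1/m)$ in $L^2$. Now take the conditional expectation given $\mathbf Y$. $\square$

Lemma 3 determines only local averages of the $\xi_i$. Lemma 2 prevents the $\xi_i$ from oscillating around these averages.

*Proof of (5).* For $s\in(0,1)$ define the step functions

$$y^{(m)}(s)=y_{\lceil ms\rceil},\qquad\xi^{(m)}(s)=\xi_{\lceil ms\rceil},\qquad\tau^{(m)}=(y^{(m)}-\xi^{(m)})/\Delta .$$

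Let $Q$ be the quantile function of $\rho_\Delta$. It is strictly increasing, because $\rho_\Delta$ has no atoms.

Every subsequence has a further subsequence along which fact 1, the limit in (8), and Lemma 3 for a countable dense set of $z$ all hold almost surely. Work along it and fix such an outcome. Then $y^{(m)}\to Q$ almost everywhere, and the $\tau^{(m)}$ are uniformly bounded.

The functions $\xi^{(m)}$ are non-decreasing and bounded at each point. By Helly's selection theorem, any subsequence of them has a pointwise convergent subsequence. Along it, $\tau^{(m)}$ converges almost everywhere to a bounded function $\tau$. Lemma 3 and dominated convergence give

$$\int_0^1\frac{\tau(s)\,ds}{Q(s)-z}=-G_\Delta(z)^2$$

on a dense set of $z$, hence for all $\operatorname{Im}z>0$.

The left side is the Stieltjes transform of the image of $\tau(s)ds$ under $Q$. By Stieltjes inversion and fact 2, this signed measure has density $\pi^{-1}\operatorname{Im}(-G_\Delta^2)=2h_\Delta\rho_\Delta$. It is therefore also the image of $2h_\Delta(Q(s))ds$. Since $Q$ is strictly increasing, $\tau=2h_\Delta\circ Q$ almost everywhere.

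This limit does not depend on the subsequences. As $h_\Delta$ is bounded and continuous, we obtain, in probability,

$$\|\mathbf T-2h_\Delta(\mathbf Y)\|^2=\int_0^1\big(\tau^{(m)}-2h_\Delta\circ y^{(m)}\big)^2\to0,\qquad\|\mathbf T\|^2\to4\int h_\Delta^2\rho_\Delta .\tag{9}$$

By (8) both sequences are uniformly integrable, so (9) holds in $L^1$. The first limit is (5). $\square$

### 3.3 The minimum mean squared error

We need the following deterministic identities. They are due to Voiculescu [Voi93] and are proved in Appendix A:

$$\Sigma'(t)=2\int h_t^2\rho_t=\frac{2\pi^2}3\int\rho_t^3,\qquad\lim_{t\to\infty}\Big[\Sigma(t)-\frac12\ln t\Big]=-\frac14 .\tag{10}$$

*Proof of (6).* We have $\hat{\mathbf S}-\mathbf S=\sqrt\Delta\,(\mathbf Z-\mathbb E[\mathbf Z|\mathbf Y])$. Pythagoras' theorem and (9) give

$$\mathrm{MMSE}_m(\Delta)=\Delta\,\mathbb E\|\mathbf Z\|^2-\Delta^2\,\mathbb E\|\mathbf T\|^2\longrightarrow\Delta-4\Delta^2\int h_\Delta^2\rho_\Delta .$$

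By (10), this is (6). $\square$

### 3.4 The free entropy

*Proof of (7).* **The mean –** By definition, the mutual information $I_m$ between $\mathbf S$ and $\mathbf Y$ satisfies

$$\frac{I_m}{m^2}=-\frac{m+1}{4m}-\frac14\ln(2\pi\Delta)-\mathbb Ef_m .$$

We use the I-MMSE identity [GSV05]. For a square-integrable vector $\mathbf s$ observed as $\sqrt\gamma\,\mathbf s+\zeta$, it states that the $\gamma$-derivative of the mutual information is half the total mean squared error. At noise level $t$ we have $\gamma=m/(2t)$, and the total error is $m\,\mathrm{MMSE}_m(t)$. Since $\mathrm{MMSE}_m\le\mathbb E\|\mathbf S\|^2=O(1)$, dominated convergence, (6) and (10) give

$$\frac{I_m}{m^2}=\int_\Delta^\infty\frac{\mathrm{MMSE}_m(t)}{4t^2}dt\longrightarrow\int_\Delta^\infty\Big[\frac1{4t}-\frac{\Sigma'(t)}2\Big]dt=\frac18+\frac{\Sigma(\Delta)}2-\frac{\ln\Delta}4 .$$

So $\mathbb Ef_m$ has the limit in (7).

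**Concentration –** Let $\mathbf Y'$ be an independent copy of $\mathbf Y$. Since $f_m$ depends only on the spectrum, replace both by the diagonal matrices of their ordered eigenvalues, and put $\mathbf D=\mathbf Y'-\mathbf Y$.

By fact 1, $y^{(m)}\to Q$ in measure, jointly in $s$ and the randomness. By H.S,

$$\mathbb E\int_0^1(y^{(m)})^2\to\int x^2\rho_0(dx)+\Delta=\int_0^1Q^2 .$$

So the convergence holds in $L^2$, and $\mathbb E\|\mathbf D\|^2\to0$.

Up to a constant, $f_m(\mathbf Y)=[A(\mathbf Y)-\frac12\|\mathbf Y\|^2]/(2\Delta)$. The convexity of $A$ gives

$$f_m(\mathbf Y)-f_m(\mathbf Y')\le\frac12\|\mathbf T\|\,\|\mathbf D\|+\frac{\|\mathbf D\|^2}{4\Delta}.$$

The right side tends to zero in $L^1$, by (8) and the Cauchy-Schwarz inequality. The left side has a symmetric law, so $\mathbb E|f_m(\mathbf Y)-f_m(\mathbf Y')|\to0$. Hence $\mathbb E|f_m-\mathbb Ef_m|\to0$. $\square$

## Conclusion and openings

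Each of the two main results of [MKMZ22] has a short explanation. In the expansion, an interaction that occurs once must be attached at two sites, which leaves only triangles and rectangles. In denoising, the posterior mean is a monotone function of the observed eigenvalues, so its local averages determine it.

We have not addressed the resummation of the series conjectured in [MKMZ22]. The Rule holds at every order, but controlling the surviving terms requires information on the correlations of $\mathbf g$. Our denoising argument also leaves open the case of non-Gaussian i.i.d. factors. Lemma 3 still holds there, while Lemma 2 relies on rotational invariance.

## A The logarithmic energy along the semicircular flow

We prove (10). Recall that if $\rho_0$ is supported in $[-K,K]$, then $\rho_t$ is supported in $[-K-2\sqrt t,K+2\sqrt t]$.

**The two integrals –** The function $G_t^3$ is holomorphic in the upper half-plane, continuous up to the axis, and $O(|z|^{-3})$. Hence $\int_{\mathbb R}G_t^3=0$. The imaginary part of this identity is $3\int h_t^2\rho_t=\pi^2\int\rho_t^3$.

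**Dependence on $t$ –** This estimate is in the spirit of [Bia97]. Fix $\operatorname{Im}z>0$, and put $w=z+tG_t(z)$ and $k(x)=(x-w)^{-1}$. The imaginary part of $G_t=\int k\,d\rho_0$ gives $\int|k|^2d\rho_0\le1/t$. Since $G_0'(w)=\int k^2d\rho_0$, it follows that

$$|G_0'(w)|\le\frac1t,\qquad\operatorname{Re}\big(1-tG_0'(w)\big)\ge2t\int(\operatorname{Im}k)^2d\rho_0\ge2t(\operatorname{Im}G_t)^2 .$$

The implicit function theorem therefore applies to the equation of fact 1, and gives

$$\partial_zG_t=\frac{G_0'(w)}{1-tG_0'(w)},\qquad\partial_tG_t=G_t\,\partial_zG_t .$$

In particular $|\partial_t(\operatorname{Im}G_t)^3|\le\frac32t^{-5/2}$, uniformly in $z$. So $t\mapsto\int\rho_t^3$ is continuous.

**The derivative of $\Sigma$ –** Integrating $\partial_tG_t=\frac12\partial_zG_t^2$ from $z=\infty$ gives

$$\partial_t\int\ln|z-y|\,\rho_t(dy)=-\tfrac12\operatorname{Re}G_t(z)^2 .$$

For $\epsilon>0$ the kernel $\ln|x-y+\mathrm i\epsilon|$ is smooth and symmetric in $x$ and $y$. Hence

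$$\frac d{dt}\iint\ln|x-y+\mathrm i\epsilon|\,\rho_t(dx)\rho_t(dy)=-\int\operatorname{Re}G_t(x+\mathrm i\epsilon)^2\,\rho_t(dx).$$

The right side is bounded by $1/t$. As $\epsilon\downarrow0$ it tends to $\int(\pi^2\rho_t^2-h_t^2)\rho_t=\frac{2\pi^2}3\int\rho_t^3$. Integrating in $t$ and letting $\epsilon\downarrow0$ shows that $\Sigma$ is a primitive of this continuous function.

**Large $t$ –** The law $\rho_t$ rescaled by $t^{-1/2}$ converges weakly to the standard semicircle law. For $t\geq1$ the rescaled supports are uniformly bounded, and the rescaled densities are at most $1/\pi$. Their logarithmic energy $\Sigma(t)-\frac12\ln t$ therefore converges to that of the semicircle, which is $-1/4$. $\square$

## B The constant for Wishart matrices

This appendix only checks that (7) agrees with the expressions in Section 3.1 of [MKMZ22]. These can be written as

$$-\frac\alpha2\Sigma(\Delta)-\frac{3\alpha}8-\frac\alpha4\ln2\pi+c(\alpha)+d(\alpha),\qquad c(\alpha)=\frac{(\alpha-1)^2\ln|\alpha-1|}{4\alpha}+\frac{(1-\alpha)\ln\alpha}4+\frac34 .$$

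To define $d$, let $x,x'$ be independent samples of the limiting law of the non-zero eigenvalues of $\mathbf S$. Then

$$d(\alpha)=\begin{cases}-\frac{\sqrt\alpha}2\,\mathbb Ex+\frac{1-\alpha}2\,\mathbb E\ln x+\frac\alpha2\,\mathbb E\ln|x-x'|,&\alpha\le1,\\[4pt]-\frac1{2\sqrt\alpha}\,\mathbb Ex+\frac{\alpha-1}{2\alpha}\,\mathbb E\ln x+\frac1{2\alpha}\,\mathbb E\ln|x-x'|,&\alpha>1.\end{cases}$$

With $\lambda=\max(\alpha,1/\alpha)$, the variable $\sqrt\lambda\,x$ has the Marchenko-Pastur (free Poisson) law of rate $\lambda$. The classical integrals of that law [HP00] give

$$\mathbb Ex=\sqrt\lambda,\qquad\mathbb E\ln x=\tfrac12\ln\lambda-1-(\lambda-1)\ln(1-\lambda^{-1}),$$

$$\mathbb E\ln|x-x'|=\tfrac\lambda2-1+\tfrac12(\lambda-1)^2\ln(1-\lambda^{-1}).$$

Substituting gives $d(\alpha)=-c(\alpha)$ in both cases. Both expressions of [MKMZ22] are thus equal to $\alpha$ times the limit in (7).
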